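\documentclass[10pt,conference,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\pf}{\noindent{\em Proof}: }
\newcommand{\qed}{\hfill$\Box$}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Probe}{\mathcal{P}}
\newcommand{\Emp}{\mathrm{Emp}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\rel}[1]{\mathsf{#1}}

\begin{document}

\title{No Dichotomy for Negation-Free Guards\\ over Linear Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Automata over infinite data are parameterized by the relations allowed in their guards. For relations of linear arithmetic, the known cases are of two kinds: either emptiness is decidable, or counter machines can be simulated. We prove that this is not a dichotomy. For every recursively enumerable set $S$ there is a finite set of linear-arithmetic relations, on the integers, rationals or reals, such that emptiness of alternating data automata with negation-free guards over these relations and equality is Turing equivalent to $S$. The lower bound needs only a fixed number of variables, and the upper bound allows any number. The same holds for guards with negation, if the data values are records of numbers. Our encoding also settles the corresponding question for single paths: every problem in NP is polynomial-time Turing equivalent to the constraint satisfaction problem of a finite set of linear-arithmetic relations. Hence, unless P $=$ NP, neither semilinear nor Presburger constraint satisfaction has a dichotomy between P and NP-complete.
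\end{abstract}

\section{Introduction}

Many verification problems come down to the emptiness of an automaton whose transitions compare the current values of some variables with their previous values. The alternating data automata of Iosif and Xu \cite{IX} are a general model of this kind. They leave the data theory open as a parameter, check emptiness by abstraction refinement, and run their implementation on linear integer arithmetic. The check cannot always terminate, and the main reason they give is that many data theories are able to count.

A given application does not use a whole theory. It uses a few relations, which we call its \emph{vocabulary}, and one would like to know which vocabularies have a decidable emptiness problem. Inside linear arithmetic, the known answers fall into two groups. Order constraints \cite{Cerans,DD} and negation-free gap-order constraints \cite{Revesz,BP} are decidable. Increments and tests simulate counter machines \cite{Minsky,DD}, so they are as hard as the halting problem. It is natural to expect that counting is the only obstacle, and that some criterion separates the two groups.

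A similar question arises one level down. Each round of abstraction refinement asks whether a path is feasible. Once the disjunctions along the path are resolved, this is the satisfiability of a conjunction of atoms, that is, the \emph{constraint satisfaction problem} (CSP) of the vocabulary. For linear arithmetic it lies in NP. For several large fragments it is known to be either in P or NP-complete \cite{BK,BJO,JT,BMM}.

In this paper we show that neither problem has a dichotomy. All our vocabularies are finite and defined in quantifier-free linear arithmetic, and the results hold over each of $\mathbb{Z}$, $\mathbb{Q}$ and $\mathbb{R}$.
\begin{enumerate}
\item With negation-free guards, the emptiness problem can have any recursively enumerable (r.e.) Turing degree (Theorem \ref{thm:degrees}). So there are undecidable vocabularies over which no number of variables suffices to simulate counter machines.
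\item Telling the decidable negation-free cases from the others is $\Sigma^0_3$-complete, and no computable time bound covers all the decidable ones (Theorem \ref{thm:meta}).
\item With negation allowed, every r.e.\ degree still occurs when the data values are records of numbers. One variable suffices for the lower bound (Theorem \ref{thm:neg}).
\item Every problem in NP is polynomial-time Turing equivalent to the CSP of a vocabulary whose variables range over single numbers (Theorem \ref{thm:csp}).
\end{enumerate}

It is easy to describe a step of a Turing machine by a linear relation between tuples. The difficulty is that such a relation gives away too much, in two ways.

First, a guard can take coordinates from different configurations and combine them into a forged one. We prevent this by writing each configuration as a cluster of almost evenly spaced numbers. The clusters are placed so that no mixture of them is almost evenly spaced, which a linear formula can check.

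Second, an automaton can use any long deterministic computation as a counter, by running several copies and comparing them. We prevent this by making the steps unreliable: a copy may advance, stall or restart. The simulated machine then publishes information at moments chosen by a priority construction. Each item can be read by a suitable automaton, but the emptiness of a given automaton depends on finitely many items only.

These vocabularies are built for the purpose. We do not know whether intermediate degrees occur when the variables are single numbers and negation is allowed, or when guards may contain universal quantifiers.

\paragraph{Related Work}
Decidable and undecidable data domains are surveyed in \cite{DQ}, and decidable fragments of the corresponding temporal logic are studied in \cite{GGGW}. All the undecidability proofs for particular domains that we know of, including a recent one for strings \cite{Mich}, give at least the hardness of the halting problem.

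Every r.e.\ degree is known to occur for the halting problem of a fixed machine \cite{Shep} and for the word problem of a finitely presented group \cite{Boone}. There, the input is one configuration or one word. Here it is an arbitrary program that calls the machine, which is why the upper bound needs work. Closer in spirit is the result of Ginsburg and Goldstine \cite{GG} that some non-regular unary languages do not generate all r.e.\ languages under intersection and the usual automata operations. Those languages are not required to come from arithmetic guards.

For CSPs, the dichotomy holds on finite domains \cite{Bulatov,Zhuk}. It also holds for relations definable in $(\mathbb{Q},<)$ \cite{BK} or $(\mathbb{Z},<)$ \cite{BMM}, and for semilinear vocabularies that contain addition \cite{BJO,JT}. It fails for arbitrary infinite domains and for $\omega$-categorical ones \cite{BG}, even stable ones \cite{BBHS}. It also fails for the integers with addition \emph{and multiplication}; see the survey \cite{BM} of the classification programme for numeric domains. To our knowledge, the case of linear arithmetic was open.

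We borrow the simulation of Turing machines by piecewise affine maps \cite{KCG}, the use of numerals with small digits to avoid arithmetic progressions \cite{Behrend}, the idea of weakening a machine by unreliable steps \cite{AJ}, and the movable markers of computability theory \cite{Soare}.

\section{Preliminaries}

Throughout, $\D$ is one of $\mathbb{Z}$, $\mathbb{Q}$ and $\mathbb{R}$. Our constructions produce the same formulae in the three cases. A relation on $\D$ is \emph{linear} if it is defined by a boolean combination of linear inequalities with integer coefficients. Such relations are called semilinear over $\mathbb{Q}$ and $\mathbb{R}$, and they are Presburger definable over $\mathbb{Z}$.

A \emph{vocabulary} $\Gamma$ is a finite set of relations on some domain. It is \emph{linear} if the domain is $\D$ and all its relations are linear. An \emph{atom} is a relation of $\Gamma$ applied to variables, or an equality between two variables. The problem $\CSP(\Gamma)$ asks whether a given conjunction of atoms is satisfiable.

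An \emph{alternating data automaton} \cite{IX} over $\Gamma$ is a tuple $\A=\langle\vec{x},Q,\iota,F,\Delta\rangle$, together with a finite alphabet $\Sigma$ of events, where:
\begin{itemize}
\item $\vec{x}$ is a finite set of data variables, with a copy $\overline{\vec{x}}$ standing for their previous values,
\item $Q$ is a finite set of boolean variables called states, and $F\subseteq Q$ contains the final ones,
\item $\iota$ is a negation-free boolean formula over $Q$, and
\item $\Delta(q,a)$, for $q\in Q$ and $a\in\Sigma$, is a boolean combination of states and of atoms over $\overline{\vec{x}}\cup\vec{x}$, in which no state occurs under a negation.
\end{itemize}
The automaton is \emph{negation-free} if no atom occurs under a negation either. This restricts how the relations of $\Gamma$ are used, and not the formulae that define them.

A \emph{run} is a sequence $(U_0,\nu_0),a_1,(U_1,\nu_1),\ldots,a_n,(U_n,\nu_n)$, where $U_i\subseteq Q$ and $\nu_i$ is a valuation of $\vec{x}$. We read $U_i$ as the set of true states. We require that $U_0$ satisfies $\iota$ and that, for each $q\in U_{i-1}$, the formula $\Delta(q,a_i)$ holds for the states $U_i$, previous values $\nu_{i-1}$ and current values $\nu_i$. The run is \emph{accepting} if $U_n\subseteq F$, and $\A$ is \emph{empty} if it has no accepting run. Since states occur positively, this agrees with the definition by rewriting in \cite{IX}.

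We write $\Emp(\Gamma)$ for the emptiness problem of automata over $\Gamma$, and $\Emp^+(\Gamma)$ for its restriction to negation-free automata. In both, the number of variables is part of the input.

\paragraph{\em Example}
Over $\mathbb{Z}$, let $\Gamma$ consist of $x+1\leq y$ and $x=0$. These are gap-order constraints, so $\Emp^+(\Gamma)$ is decidable \cite{Revesz}. If we add $y\leq x+1$, a guard can express $y=x+1$, and the problem becomes Turing equivalent to the halting problem. \qed

\section{Sealed Configurations}\label{sec:seals}

A map from $\mathbb{R}^d$ to itself is \emph{piecewise affine} if $\mathbb{R}^d$ is partitioned into finitely many linear relations, on each of which the map is affine with integer coefficients. A \emph{linear machine} has letters $1,\ldots,b$, an initial vector $r(\varepsilon)\in\mathbb{N}^d$ of \emph{registers}, and a piecewise affine map $f_\xi$ for each letter $\xi$. A \emph{history} is a word $\eta$ over the letters. We put $r(\eta\xi)=f_\xi(r(\eta))$ and require that all these vectors lie in $\mathbb{N}^d$. A finite control can be kept in a register.

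\paragraph{\em Example}
Two registers $x<z$ hold a stack of bits, namely the terminating binary expansion of $x/z$ \cite{KCG}. Pushing a bit $\gamma$ is the map $(x,z)\mapsto(x+\gamma z,2z)$. The top bit $\gamma$ is $1$ iff $2x\geq z$, and popping it is $(x,z)\mapsto(2x-\gamma z,z)$. A tape is a pair of stacks, so a linear machine can perform a step of a multitape Turing machine in one step of its own. \qed

\smallskip
Fix a linear machine and let $m=d+2$. By adding unused registers, we may assume $m>b$ and $m\geq3$. One step multiplies the largest register by at most a constant, so we can compute an integer $B\geq2$ such that all entries of $r(\eta)$ are at most $B^{|\eta|+1}$. Let $\kappa=2b+m$ and $K=6m\kappa+1$. For a history $\eta=\xi_1\ldots\xi_t$ and $0\leq i<m$, define
\[
\begin{array}{rcl}
s_t&=&2B^{t+1},\\[1mm]
\mathrm{num}(\eta)&=&K^{t+1}+\sum_{j=1}^t\xi_jK^{t+1-j},\\[1mm]
p_i(\eta)&=&s_t\,(\mathrm{num}(\eta)+i)+e_i,
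\end{array}
\]
where $(e_0,\ldots,e_{m-1})=(0,0,r(\eta))$. The numbers $p_i(\eta)$ are called \emph{points}, and the tuple $\vec{p}(\eta)=(p_0(\eta),\ldots,p_{m-1}(\eta))$ is the \emph{seal} of $\eta$. Thus the location of a seal records the history, and its deviation from an arithmetic progression records the registers.

The machine can be run directly on seals. For a tuple $\vec{u}=(u_0,\ldots,u_{m-1})$, write $\sigma=u_1-u_0$ and
\[\mathrm{reg}(\vec{u})=(u_i-u_0-i\sigma)_{2\leq i<m}.\]
Let $F_\xi(\vec{u})$ be the tuple whose $i$-th entry is
\[BK(u_0+\xi\sigma)+iB\sigma+e'_i,\]
where $(e'_0,\ldots,e'_{m-1})=(0,0,f_\xi(\mathrm{reg}(\vec{u})))$. The graph of $F_\xi$ is a linear relation. Finally, call $\vec{u}$ \emph{even} if $\sigma>0$ and $\sigma\leq2(u_{i+1}-u_i)\leq3\sigma$ for all $i<m-1$. The last part of the following lemma says that seals cannot be forged from pieces of other seals.

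\begin{lemma}\label{lem:seal}
The points are positive integers, and $p_i(\eta)$ determines $i$ and $\eta$. Every seal is even, and satisfies $\mathrm{reg}(\vec{p}(\eta))=r(\eta)$ and $F_\xi(\vec{p}(\eta))=\vec{p}(\eta\xi)$. Every even tuple of points is a seal.
\end{lemma}

Numbers that are not points must also be made harmless. For this purpose, our relations have the form
\[\vec{u}\rhd\chi\;\equiv\;\Big(\bigwedge_{i<m}u_i>0\Big)\rightarrow(\vec{u}\text{ is even}\wedge\chi).\]
Such an atom holds vacuously as soon as one entry of $\vec{u}$ is non-positive. A variable that has not been forced to hold a point can then be set to $0$, which switches off the atoms that read it.

\section{The Degrees of Emptiness}\label{sec:emptiness}

In this section the machine has a single letter, so a history is just a \emph{time} $t\in\mathbb{N}$. The machine publishes a sequence of \emph{postings}. The $n$-th posting opens at time $\alpha_n$, closes at time $\beta_n$ and has a \emph{height} $h_n\geq1$, where $0<\alpha_1<\beta_1<\alpha_2<\cdots$. Its \emph{gap} is $\beta_n-\alpha_n$. A register $\mathrm{flag}$ holds $1$ at opening times, $2$ at closing times and $0$ otherwise. A register $\mathrm{height}$ holds $h_n$ at time $\beta_n$.

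We describe such a machine by a \emph{driver}. This is a deterministic algorithm that makes infinitely many postings and has two special instructions:
\begin{itemize}
\item \textsc{Read}() returns $2^t$, where $t$ is the current time.
\item \textsc{Post}$(l,g,h)$, with $g\geq1$, idles for at least $l$ steps and then makes a posting of gap $g$ and height $h$. If $h$ is the symbol $\star$, the height is $2^\beta$, where $\beta$ is the closing time.
\end{itemize}
Different calls take place at different times. We assume nothing about the duration of the other instructions.

\begin{lemma}\label{lem:driver}
From a driver one can compute a one-letter linear machine that executes it. The number of registers, and hence $m$, is an absolute constant.
\end{lemma}

The vocabulary of a driver consists of the following five linear relations, where the registers are read through $\mathrm{reg}$:
\[
\begin{array}{rcl}
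\rel{Start}(\vec{u})&\equiv&\vec{u}=\vec{p}(0)\\
\rel{Next}(\vec{u},\vec{v})&\equiv&\vec{u}\rhd\vec{v}\in\{F_1(\vec{u}),\vec{u},\vec{p}(0)\}\\
\rel{Open}(\vec{u})&\equiv&\vec{u}\rhd\mathrm{flag}(\vec{u})=1\\
\rel{Close}(\vec{u},y)&\equiv&\vec{u}\rhd(\mathrm{flag}(\vec{u})=2\wedge y\geq-\mathrm{height}(\vec{u}))\\
\rel{Drop}(y,z)&\equiv&y+1\leq z\leq0.
\end{array}
\]
Thus $\rel{Next}$ lets time advance by one, stall, or return to $0$.

\subsection{Probes}

An automaton can check that a gap is small and that a height is large. For $g,h\geq1$, the \emph{probe} $\Probe(g,h)$ has the $m+1$ variables $\vec{u},y$ and a single event, which we omit. Its initial formula is $q_0$, its only final state is $q''_0$, and its rules are:
\[
\begin{array}{rcl}
\Delta(q_0)&\equiv&\rel{Start}(\vec{u})\wedge q_1\\
\Delta(q_1)&\equiv&(\rel{Next}(\overline{\vec{u}},\vec{u})\wedge q_1)\,\vee\\
&&(\rel{Open}(\overline{\vec{u}})\wedge\vec{u}=\overline{\vec{u}}\wedge q'_g)\\
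\Delta(q'_i)&\equiv&\rel{Next}(\overline{\vec{u}},\vec{u})\wedge q'_{i-1}\qquad(1\leq i\leq g)\\
\Delta(q'_0)&\equiv&\rel{Close}(\overline{\vec{u}},y)\wedge q''_h\\
\Delta(q''_i)&\equiv&\rel{Drop}(\overline{y},y)\wedge q''_{i-1}\qquad(1\leq i\leq h)\\
\Delta(q''_0)&\equiv&\bot.
\end{array}
\]

\begin{lemma}\label{lem:probe}
$\Probe(g,h)$ is non-empty iff some posting has gap at most $g$ and height at least $h$.
\end{lemma}

\subsection{Barriers}

The upper bound comes from postings that can stand in for all later ones. Let $N=\beta_n$, and let $H$ be the largest of $0,h_1,\ldots,h_{n-1}$. The $n$-th posting is a \emph{$j$-barrier} if:
\begin{enumerate}
\item[(B1)] $N\geq\max(m,H,2^j)$ and $h_n\geq N^{3j+3}$, and
\item[(B2)] consecutive terms of $\beta_n,\alpha_{n+1},\beta_{n+1},\ldots$ differ by more than $N$.
\end{enumerate}
By (B2), a run that visits later postings has enough time to restart and visit the barrier instead. The later postings may be much higher than the barrier. However, the resulting run can be shortened to a length polynomial in $N$, and then the height provided by (B1) is sufficient.

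\begin{lemma}\label{lem:barrier}
Suppose that the $n$-th posting is a $j$-barrier. Let $\A$ be a non-empty negation-free automaton with at most $j$ variables and at most $j$ states. Then $\A$ has an accepting run whose values all lie in the finite set
\[\{p_i(t)\mid i<m,\ t\leq\beta_n\}\cup\{-h_n,\ldots,-1,0\}.\]
\end{lemma}

\subsection{Coding a Set}

Let $S\subseteq\mathbb{N}$ be r.e., and let $S_k$ be the finite part enumerated in $k$ steps. Algorithm \ref{alg:driver} gives each number $j$ a \emph{ticket} $w_j$. It announces that $j\in S$ by a posting whose gap and height are both $w_j$, and the probe $\Probe(w_j,w_j)$ detects this posting.

A barrier for $j$ is posted just before the ticket $w_j$ is drawn. A late announcement for a smaller number has a short gap, so it spoils this barrier. The ticket $w_j$ is then discarded, and both barrier and ticket are made again. This happens finitely often for each $j$, and knowing which numbers below $j$ lie in $S$ tells us when it has stopped.

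\begin{algorithm}[t]
\begin{algorithmic}[1]
\State $\ell\leftarrow0$ \Comment{the current tickets are $w_0,\ldots,w_{\ell-1}$}
\For{$k=0,1,2,\ldots$}
\If{some $j<\ell$ in $S_k$ has an unposted ticket}
\State let $j$ be the least such number
\State \Call{Post}{$w_j,w_j,w_j$}
\State $\ell\leftarrow j+1$ \Comment{discard the later tickets}
\Else
\State \Call{Barrier}{$\ell$}
\State $w_\ell\leftarrow$ \textsc{Read}()
\State $\ell\leftarrow\ell+1$
\EndIf
\EndFor
\Procedure{Barrier}{$j$}
\State $g\leftarrow$ \textsc{Read}()
\State \Call{Post}{$g+m+2^{j+10},g,\star$}
\EndProcedure
\end{algorithmic}
\caption{The Driver for an R.E.\ Set $S$}
\label{alg:driver}
\end{algorithm}

\begin{theorem}\label{thm:degrees}
From an index of an r.e.\ set $S$ one can compute a linear vocabulary $\Gamma_S$ such that $\Emp^+(\Gamma_S)$ is Turing equivalent to $S$. The reduction from $S$ uses only automata with $m+1$ variables, where $m$ is an absolute constant.
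\end{theorem}

By the Friedberg--Muchnik theorem \cite{Soare}, some r.e.\ set $S$ is undecidable and does not compute the halting problem. For this $S$, the problem $\Emp^+(\Gamma_S)$ is undecidable, yet no reduction from the halting of counter machines can prove it. The construction also limits what a classification of the decidable cases could look like.

\begin{theorem}\label{thm:meta}
(1) The set of linear vocabularies $\Gamma$, given by their formulae, for which $\Emp^+(\Gamma)$ is decidable is $\Sigma^0_3$-complete.

(2) For every computable $T:\mathbb{N}\rightarrow\mathbb{N}$ there is a linear vocabulary $\Gamma$ such that $\Emp^+(\Gamma)$ is decidable, but every Turing machine deciding it takes more than $T(|x|)$ steps on infinitely many inputs $x$.
\end{theorem}

\section{Guards with Negation}

The complementation of automata in \cite{IX} negates the atoms. Over $\Gamma_S$ this brings counting back, since disequalities can forbid $\rel{Next}$ to stall or restart. We avoid the problem by changing the data type.

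Let $\Gamma$ be a linear vocabulary with some non-empty relation. A \emph{record} consists of a \emph{kind} $R\in\Gamma$, say of arity $k$, and of \emph{fields} $(x_1,\tau_1),\ldots,(x_k,\tau_k)\in\D^2$ such that $R(x_1,\ldots,x_k)$ holds. The \emph{tags} $\tau_i$ are arbitrary. The vocabulary $\Gamma^\sharp$ has the set of records as its domain, and the following relations:
\begin{itemize}
\item $\rel{Is}_R(e)$, which holds if $e$ has kind $R$, and
\item $\rel{Eq}_{ij}(e,e')$, which holds if the $i$-th field of $e$ and the $j$-th field of $e'$ exist and are equal.
\end{itemize}
If we number the kinds and pad the records with zeros, the domain and the relations of $\Gamma^\sharp$ are all defined by linear formulae. In particular, its first-order theory is decidable.

Intuitively, a record witnesses a true atom, and no record witnesses a false one. Any disequality between fields can be met by the choice of tags.

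\begin{lemma}\label{lem:records}
$\Emp(\Gamma^\sharp)$ is many-one reducible to $\Emp^+(\Gamma)$.
\end{lemma}

\begin{theorem}\label{thm:neg}
For every r.e.\ set $S$, the problem $\Emp(\Gamma_S^\sharp)$, for automata over records with arbitrary quantifier-free guards, is Turing equivalent to $S$. The reduction from $S$ uses only automata with one variable.
\end{theorem}

\section{The Complexity of Path Feasibility}

We return to variables that range over single numbers. Counting does no harm in a single conjunction of atoms, so the steps may now be reliable. The new difficulty is nondeterminism. An instance must not be able to prescribe some of the guesses of the machine, because completing a partial witness may be harder than deciding whether a witness exists.

Let $S\subseteq\{0,1\}^*$ be in NP. Take a nondeterministic Turing machine for $S$ with two choices $\mathtt{L},\mathtt{R}$ at each step. Using a clock, we may assume that all its computations on $x$ have the same length $\tau(x)\geq1$, polynomial in $|x|$. Then $\tau(x)$ can be computed in polynomial time, by simulating any one of them.

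By the example in Section \ref{sec:seals}, there is a linear machine with the four letters $0,1,\mathtt{L},\mathtt{R}$ (renumbered $1,\ldots,4$ in seals) that works as follows. It copies the initial bits of its history to a tape, and then makes one step of the Turing machine for each choice letter. It ignores choices made after halting. It enters a rejecting sink if a bit follows a choice. Its register $\mathrm{acc}$ is $1$ exactly after the histories $x\gamma$ such that $x\in\{0,1\}^*$, $\gamma\in\{\mathtt{L},\mathtt{R}\}^*$, $|\gamma|\geq\tau(x)$, and the first $\tau(x)$ choices lead to acceptance.

The vocabulary consists of the following relations, for $a\in\{0,1\}$:
\[
\begin{array}{rcl}
\rel{Start}(\vec{u})&\equiv&\vec{u}=\vec{p}(\varepsilon)\\
\rel{Step}_a(\vec{u},\vec{v})&\equiv&\vec{u}\rhd\vec{v}=F_a(\vec{u})\\
\rel{Step}_?(\vec{u},\vec{v})&\equiv&\vec{u}\rhd\vec{v}\in\{F_{\mathtt{L}}(\vec{u}),F_{\mathtt{R}}(\vec{u})\}\\
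\rel{Acc}(\vec{u})&\equiv&\vec{u}\rhd\mathrm{acc}(\vec{u})=1.
\end{array}
\]
An instance may share variables between its atoms in any way. By Lemma \ref{lem:seal}, sharing either causes an evident contradiction or forces two histories to be equal. Equalities between guesses cost nothing, since all computations on the same input can use the same witness.

\begin{theorem}\label{thm:csp}
For every $S\in\mathrm{NP}$ there is a linear vocabulary $\Gamma$ of five relations such that, over each of $\mathbb{Z}$, $\mathbb{Q}$ and $\mathbb{R}$:
\begin{enumerate}
\item $S$ is polynomial-time many-one reducible to $\CSP(\Gamma)$, and
\item $\CSP(\Gamma)$ is decidable in polynomial time with an oracle for $S$.
\end{enumerate}
\end{theorem}

For instance, graph isomorphism is polynomial-time Turing equivalent to a semilinear CSP. Ladner \cite{Ladner} proved that, if P $\neq$ NP, some problem in NP is neither in P nor NP-hard under polynomial-time Turing reductions. By Theorem \ref{thm:csp}, such problems then occur among the CSPs of finite vocabularies definable in $(\mathbb{Z},+,<)$, in $(\mathbb{Q},+,1,<)$ and in $(\mathbb{R},+,1,<)$, and therefore also among semialgebraic CSPs.

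\appendix

\subsection{Proof of Lemma \ref{lem:seal}}

\pf Let $\eta$ have length $t$. Its points are clearly positive integers. Since $e_0=e_1=0$ and $0\leq e_i\leq s_t/2$, the first difference in $\vec{p}(\eta)$ is $s_t$ and all consecutive differences lie in $[s_t/2,3s_t/2]$. So the seal is even and strictly increasing. The two identities follow from $s_{t+1}=Bs_t$ and $\mathrm{num}(\eta\xi)=K(\mathrm{num}(\eta)+\xi)$.

Call $t$ the \emph{level} of the points of $\eta=\xi_1\ldots\xi_t$. For $0\leq j\leq t$ put $\delta_{t,j}=s_tK^{t+1-j}$, and put $\xi_0=1$. We claim that
\begin{equation}\label{eq:near}
0\;\leq\;p_i(\eta)-\sum_{l=0}^{j}\xi_l\,\delta_{t,l}\;<\;\frac{\kappa}{K}\,\delta_{t,j}.
\end{equation}
Indeed, the letters after position $j$ contribute at most $2b\,s_tK^{t-j}$, and $is_t+e_i<ms_t\leq ms_tK^{t-j}$. Since $\kappa/K<1/2$, this has two consequences.

(a) Taking $j=0$, the points of level $t$ lie in the interval $[\delta_{t,0},(1+\kappa/K)\delta_{t,0})$. The points of lower levels lie between $0$ and $2\delta_{t-1,0}\leq\delta_{t,0}/K$.

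(b) Take two points of level $t$ whose histories agree before position $j\geq1$. If the histories also agree at position $j$, the points differ by at most $\kappa\delta_{t,j}/K$. Otherwise they differ by at least $\delta_{t,j}/2$.

In particular, different histories have no point in common, so $p_i(\eta)$ determines $\eta$ and $i$.

Now let $\vec{u}$ be an even tuple of points. Any two of its entries differ by at least $\sigma/2$ and by at most $3m\sigma/2$. As $K>6m\kappa$, there is no $\delta>0$ such that
\begin{quote}
$(*)$ two entries of $\vec{u}$ differ by at least $\delta/2$, and two entries differ by at most $\kappa\delta/K$.
\end{quote}
Let $t$ be the highest level in $\vec{u}$, and suppose that a lower level also occurs. Split the entries into those of level $t$ and the others. Since $m\geq3$, one of the two groups contains two entries. By (a), $(*)$ holds with $\delta=\delta_{t,0}$, a contradiction. So all entries have level $t$.

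Suppose next that their histories are not all equal, and let $j$ be the first position where two of them differ. Group the entries by their $j$-th letter. At least two groups are non-empty and, since $m>b$, one group contains two entries. By (b), $(*)$ holds with $\delta=\delta_{t,j}$, again a contradiction.

Thus $\vec{u}$ lists $m$ points of a single history in strictly increasing order, so it is the seal of that history. \qed

\subsection{Proof of Lemma \ref{lem:driver}}

\pf A universal counter machine with a fixed number of counters \cite{Minsky} interprets the driver, whose code is placed in the initial vector. With the control state in a register, each of its steps is piecewise affine. One more register starts at $1$ and is doubled at every step. \textsc{Read} copies this register to a counter in one step.

For \textsc{Post}, the interpreter loads the arguments into registers and counts down $l$. It then sets the flag to $1$ for one step and counts down $g$, by one unit per step. At the end it sets the flag to $2$ for one step. In that same step it assigns to the height register either $h$ or the new value of the doubling register. \qed

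\subsection{Proof of Lemma \ref{lem:probe}}

\pf Suppose that the $n$-th posting has gap at most $g$ and height at least $h$. The probe advances to $\vec{p}(\alpha_n)$ and passes $\rel{Open}$. It reaches $\vec{p}(\beta_n)$ in exactly $g$ steps, stalling as needed. It passes $\rel{Close}$ with $y=-h$, and then increments $y$ up to $0$.

Conversely, an accepting run contains a sequence of states from $q_0$ to $q''_0$ that follows the rules. By Lemma \ref{lem:seal} and induction, $\vec{u}$ holds a seal from $\rel{Start}$ until $\rel{Close}$. So $\rel{Open}$ is passed at some time $\alpha_l$ and $\rel{Close}$ at some time $\beta_n$. If one of the $g$ steps between them is a restart, then $\beta_n\leq g$. Otherwise $\alpha_l\leq\beta_n\leq\alpha_l+g$, and hence $l\leq n$. In both cases $\beta_n-\alpha_n\leq g$. Finally, the $h$ atoms $\rel{Drop}$ force $y\leq-h$ in $\rel{Close}$, so $h_n\geq h$. \qed

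\subsection{Proof of Lemma \ref{lem:barrier}}

\pf Since $\A$ is negation-free, a map on values that preserves the true atoms takes accepting runs to accepting runs. Equalities are preserved by every map. We transform an accepting run in three steps.

\emph{Cleaning.} Keep the points, send every other positive number to $0$, and send every $y\leq0$ to $\lceil y\rceil$. This preserves $\rel{Start}$ and $\rel{Drop}$. Consider a true atom $\vec{u}\rhd\chi$. If some entry of $\vec{u}$ is not a point, its image is non-positive and the atom stays true. Otherwise $\vec{u}$ is even, so it is a seal by Lemma \ref{lem:seal}. In the case of $\rel{Next}$, the tuple $\vec{v}$ is then a seal too, and nothing changes. In the case of $\rel{Close}$, the negative lower bound on $y$ is preserved. So we may assume that all values are points or non-positive integers.

\emph{Folding.} Let $N$ and $H$ be as in the definition of a barrier, and let
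\[V=\{p_i(t)\mid i<m,\ t\leq N\}\cup\{-H,\ldots,0\}.\]
Call a rational number \emph{deep} if it is less than $-H$. Define an auxiliary structure $\mathcal{M}$ whose domain consists of $V$ and the deep rationals. Its relations are given by the same formulae as before, with two exceptions: $\rel{Drop}(y,z)$ means $y<z\leq0$, and $\rel{Close}(\vec{p}(N),y)$ holds for every $y$.

We define a map $\varphi:\mathbb{N}\rightarrow\{0,\ldots,N\}$, which is the identity up to $N$. Let $\theta<\theta'$ be consecutive terms of the sequence in (B2). Put $a=\alpha_n$ if $\theta'$ is an opening time, and $a=\beta_n$ if it is a closing time. Set
\[\varphi(\theta+1+i)=\min(i,a)\qquad(0\leq i<\theta'-\theta).\]
By (B2), $\varphi(\theta')=a$. Moreover $\varphi(0)=0$, and $\varphi(t+1)$ is always one of $0$, $\varphi(t)$ and $\varphi(t)+1$.

Replace every point $p_i(t)$ of the run by $p_i(\varphi(t))$. This is well defined by Lemma \ref{lem:seal}. In a true atom $\vec{u}\rhd\chi$, either some entry of $\vec{u}$ is non-positive and remains so, or $\vec{u}$ is a seal $\vec{p}(t)$ and becomes $\vec{p}(\varphi(t))$. The properties of $\varphi$ show that $\rel{Next}$ and $\rel{Open}$ are preserved. An atom $\rel{Close}$ at a posting before the $n$-th stays true. At any other posting it becomes $\rel{Close}(\vec{p}(N),y)$, which holds in $\mathcal{M}$. The atoms $\rel{Start}$ and $\rel{Drop}$ are unaffected. Hence $\A$ has an accepting run over $\mathcal{M}$.

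\emph{Shortening.} Every order automorphism of the deep rationals, extended by the identity on $V$, is an automorphism of $\mathcal{M}$. Here we use that no deep value satisfies the bound of $\rel{Close}$ at an earlier posting. So a pair $(U,\nu)$ is determined, up to automorphism, by $U$ and the following data for each variable: its value if that lies in $V$, and otherwise its rank among the deep values of $\nu$. By (B1) and $N\geq m\geq3$,
\[|V|+j\leq N(N+1)+(N+1)+N\leq N^3.\]
Thus there are at most $2^j(|V|+j)^j\leq N^{3j+1}$ classes of pairs.

Take a shortest accepting run over $\mathcal{M}$. If two of its pairs were in the same class, we could apply an automorphism to the part after the second pair and attach it to the first, obtaining a shorter run. So the run has at most $N^{3j+1}$ pairs, and at most $jN^{3j+1}\leq N^{3j+2}$ deep values.

Replace these values, in decreasing order, by $-H-1,-H-2,\ldots$ This gives another accepting run over $\mathcal{M}$. All its values are integers, so $\rel{Drop}$ has its original meaning. By (B1), they are all at least $-H-N^{3j+2}\geq-h_n$, so the atoms $\rel{Close}$ hold in the original sense as well. \qed

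\subsection{Proof of Theorem \ref{thm:degrees}}

\begin{proposition}\label{prop:tickets}
Consider a driver whose postings all come from calls of \textsc{Barrier}, or from calls \textsc{Post}$(w,w,w)$ in which $w$ is a ticket. Here a ticket is a value returned by \textsc{Read} outside \textsc{Barrier}. Then:
\begin{enumerate}
\item For a ticket $w$, the probe $\Probe(w,w)$ is non-empty iff $w$ is posted at some time.
\item If every ticket posted after a call \textsc{Barrier}$(j)$ was also drawn after it, then that call makes a $j$-barrier.
\end{enumerate}
\end{proposition}

\pf (1) We use Lemma \ref{lem:probe}. A posted ticket $w'$ satisfies $\Probe(w,w)$ iff $w'=w$. A call of \textsc{Barrier} never does. If the call comes after $w$ was drawn, its gap exceeds $w$. If it comes before, its height is less than $w$.

(2) Let the call read $g$ and close at time $N$. Every earlier height is $2^t$ for some earlier time $t$, so $H\leq g$. The initial wait gives $N\geq g+m+2^{j+10}$. As $N/\log_2N$ is increasing in this range,
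\[\frac{N}{\log_2N}\geq\frac{2^{j+10}}{j+10}\geq3j+3.\]
So the height $2^N$ is at least $N^{3j+3}$, which proves (B1). The gap of each later posting is a value read after time $N$, so it exceeds $N$. The wait before that posting is at least its gap. This proves (B2). \qed

\medskip
\pf Let $\Gamma_S$ be the vocabulary of Algorithm \ref{alg:driver}. Call a ticket \emph{permanent} if it is never discarded. A ticket for $j$ is discarded exactly when a ticket for some $i<j$ is posted.

Every $j$ gets a permanent ticket, by induction on $j$. Suppose that the tickets for all $i<j$ are permanent. Each is posted at most once. After the last of these postings, a ticket for $j$ is drawn if there is none, and it is never discarded.

The permanent ticket for $j$ is posted iff $j\in S$. Only tickets of elements of $S$ are posted. Conversely, suppose that $j\in S_k$ and that its permanent ticket has been drawn but not posted. Then the driver chooses $j$, because choosing a smaller number would discard this ticket.

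Next, a newly drawn ticket for $j$ is permanent iff every $i<j$ in $S$ has its current ticket already posted. If this condition holds, no number below $j$ is ever chosen again. If it fails for some $i$, then some number at most $i$ is chosen later, at the latest when $i$ has been enumerated. Therefore, given $S\cap\{0,\ldots,j-1\}$, we can simulate the machine and find the permanent ticket $w_j$, together with the call \textsc{Barrier}$(j)$ just before it.

To decide $S$ with an oracle for emptiness, proceed by recursion on $j$. Knowing $S\cap\{0,\ldots,j-1\}$, find the permanent ticket $w_j$. By Proposition \ref{prop:tickets}(1), $j\in S$ iff $\Probe(w_j,w_j)$ is non-empty.

To decide the emptiness of $\A$ with an oracle for $S$, let $j$ bound its numbers of variables and states. Find the call \textsc{Barrier}$(j)$ just before the permanent ticket $w_j$. After this call, only tickets for numbers $i\geq j$ are posted, and they are all drawn after the call. By Proposition \ref{prop:tickets}(2), the call makes a $j$-barrier. Lemma \ref{lem:barrier} now reduces the emptiness of $\A$ to reachability in a finite graph that we can compute. \qed

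\subsection{Proof of Theorem \ref{thm:meta}}

\pf (1) The set of indices of decidable r.e.\ sets is $\Sigma^0_3$-complete \cite{Soare}. Theorem \ref{thm:degrees} reduces it to the set in the statement. Conversely, quantifier-free linear arithmetic is decidable, so the set of non-empty negation-free automata over $\Gamma$ is r.e., uniformly in $\Gamma$. This gives a reduction in the other direction.

(2) Let $M_0,M_1,\ldots$ list every Turing machine infinitely often. For $j=0,1,\ldots$, the driver calls \textsc{Barrier}$(j)$ and draws a ticket $w$. It then runs $M_j$ for $T(|x|)$ steps on the code $x$ of $\Probe(w,w)$. This code mentions only the names of the five relations and the constant $m$, so the driver can compute it. The driver posts $w$ iff $M_j$ has answered ``empty''.

By Proposition \ref{prop:tickets}(2), every call \textsc{Barrier}$(j)$ makes a $j$-barrier. So emptiness is decidable, by Lemma \ref{lem:barrier}. By Proposition \ref{prop:tickets}(1), $M_j$ does not give the correct answer on $x$ within $T(|x|)$ steps. Different values of $j$ give different inputs $x$. \qed

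\subsection{Proof of Lemma \ref{lem:records}}

\pf Let $\A$ be an automaton over $\Gamma^\sharp$. The \emph{pattern} of a tuple of records consists of their kinds and of the equivalence relation that tells which of their fields are equal. There are finitely many patterns of a given length. The pattern of the previous and current valuations determines the truth of every atom of $\A$, including the equalities between records.

We build a negation-free automaton $\A'$ over $\Gamma$, without conjunctions of states. It has one variable for each possible field of each variable of $\A$. A state of $\A'$ is a pair $(U,\pi)$, where $U$ is a set of states of $\A$ and $\pi$ is a pattern for one valuation. It is initial if $U$ satisfies $\iota$, and final if $U\subseteq F$.

On an event $a$, the automaton $\A'$ chooses a set $U'$ and a pattern $\rho$ for two valuations, whose first half is $\pi$. It requires that $\Delta(q,a)$ is true under $U'$ and $\rho$, for all $q\in U$. It then moves to $(U',\pi')$, where $\pi'$ is the second half of $\rho$. The guard asserts that the numbers in each record satisfy the relation given by its kind, and that fields equivalent under $\rho$ carry equal numbers.

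Erasing the tags turns an accepting run of $\A$ into one of $\A'$. Conversely, follow one sequence of states in an accepting run of $\A'$, and choose tags step by step. At the start, give distinct tags to the classes of the first pattern. At each step, a current field that is equivalent to a previous field copies its tag, and every other class gets a fresh tag. By induction, two fields in a step have the same tag iff they are equivalent. Equivalent fields also have the same number. So the records realize exactly the chosen patterns, and they form an accepting run of $\A$. For a run of length zero, any valuation will do. \qed

\subsection{Proof of Theorem \ref{thm:neg}}

\pf The upper bound follows from Lemma \ref{lem:records} and Theorem \ref{thm:degrees}. For the lower bound, it suffices to simulate the probes. The probe $\Probe(g,h)$ asks for a satisfiable chain of atoms whose relation names spell a word of
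\[\rel{Start}\;\rel{Next}^*\;\rel{Open}\;\rel{Next}^g\;\rel{Close}\;\rel{Drop}^h.\]
In this chain, every variable that an atom shares with earlier atoms also occurs in the atom just before it. An automaton over $\Gamma_S^\sharp$ with one variable reads one record per atom. It checks the kinds with $\rel{Is}$, and the shared fields of consecutive records with $\rel{Eq}$. An accepting run gives a solution of the chain. A solution gives an accepting run in which all tags are $0$. \qed

\subsection{Proof of Theorem \ref{thm:csp}}

\pf (1) Given $x$, write $x\,?^{\tau(x)}=a_1\ldots a_n$ and form the instance
\[\rel{Start}(\vec{u}_0)\wedge\bigwedge_{k=1}^n\rel{Step}_{a_k}(\vec{u}_{k-1},\vec{u}_k)\wedge\rel{Acc}(\vec{u}_n).\]
By Lemma \ref{lem:seal}, its solutions are the sequences of seals along the accepting computations on $x$. So it is satisfiable iff $x\in S$.

(2) Take an instance, and remove its equalities by identifying variables. We give some variables a \emph{label} $(w,i)$, with $w\in\{0,1,?\}^*$ and $i<m$, by \emph{firing} atoms for as long as possible. Each atom fires at most once.
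\begin{itemize}
\item An atom $\rel{Start}(\vec{u})$ can always fire. It gives each $u_i$ the label $(\varepsilon,i)$.
\item An atom $\rel{Step}_a(\vec{u},\vec{v})$ or $\rel{Acc}(\vec{u})$ can fire once all of $\vec{u}$ is labelled. We reject unless these labels are $(w,0),\ldots,(w,m-1)$ for a common word $w$.
\item For $\rel{Step}_a$, we then give each $v_i$ the label $(wa,i)$.
\item For $\rel{Acc}$, we then reject unless $w=x\,?^l$ with $x\in S$ and $l\geq\tau(x)$. This takes one oracle query.
\end{itemize}
We also reject if a variable receives two different labels. If no atom is left to fire, we accept. The words $w$ are no longer than the number of atoms, so the procedure runs in polynomial time.

Suppose that the instance has a solution. The \emph{shadow} of a history is obtained by replacing its choice letters with $?$. We claim that a variable labelled $(w,i)$ has the value $p_i(\eta)$, for some $\eta$ with shadow $w$. This is clear for labels given by $\rel{Start}$. When another atom fires, the values of $\vec{u}$ are points, by induction. They are positive, so the atom forces them to be even. By Lemma \ref{lem:seal} they form a seal $\vec{p}(\eta)$. A point determines its index and its history, so the labels of $\vec{u}$ have the required form, with $w$ the shadow of $\eta$.

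For $\rel{Step}_a$, the value of $\vec{v}$ is then $\vec{p}(\eta\xi)$ for a letter $\xi$ with shadow $a$, which proves the claim. For $\rel{Acc}$, we get $\mathrm{acc}=1$ after $\eta$, so the test on $w$ succeeds. The claim also excludes two different labels on one variable. Hence the procedure accepts.

Conversely, suppose that the procedure accepts. For every $x\in\{0,1\}^*$ fix an infinite sequence $\gamma_x$ of choices, which leads to acceptance if $x\in S$. For $w\in\{0,1,?\}^*$, let $x$ be its longest prefix without $?$. Let $\eta_w$ be the history obtained from $w$ by replacing the successive letters $?$ with the successive letters of $\gamma_x$. Then $\eta_{wa}$ is $\eta_w$ followed by a letter with shadow $a$.

Assign $p_i(\eta_w)$ to each variable labelled $(w,i)$, and $0$ to each unlabelled variable. The fired atoms $\rel{Start}$ and $\rel{Step}_a$ hold by Lemma \ref{lem:seal}. The fired atoms $\rel{Acc}$ hold by the choice of $\gamma_x$. An atom that did not fire has an unlabelled variable in $\vec{u}$, so it holds vacuously. This is a solution in the integers, hence in $\D$. \qed

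\end{document}
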